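# Credible Punishment in Age of Information Competition under Unequal Sampling Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content platforms that share a delivery network over-sample to keep their own updates fresh. Hao and Duan proposed to deter this in a repeated game by threatening a return to the one-shot equilibrium. We ask how much of the efficiency loss *any* credible threat can remove. We use their complete-information model, with sampling costs $c_1\le\dots\le c_N$ and discount factor $\delta$, and consider subgame-perfect equilibria whose sampling rates have some finite bound. For $N\ge3$ and $\delta\ge2/3$, the best equilibrium costs $1+\Theta\big((1-\delta)(c_2/c_1)^{1/3}\big)$ times the social optimum, in the worst case over the bandwidth and the other costs. The constants are absolute. A one-round punishment that never identifies the deviator achieves this order, whereas the original threat leaves a worst-case ratio $\Omega((c_2/c_1)^{1/3})$ at every $\delta$. We also determine, within a factor of 64, the value of $\delta/(1-\delta)$ needed to sustain the exact optimum at every bandwidth. For two platforms it is of order $(c_2/c_1)^{5/3}$. Finally, for $\delta<1/5$ the loss has no bound in terms of $c_2/c_1$, and with unbounded rates every profile can be sustained.

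## I. Introduction

Navigation and news platforms pay crowds for fresh observations and deliver them over a network that they share with rivals. Freshness is measured by the age of information (AoI) [2]. A platform that samples faster lowers its own AoI, but it preempts the other platforms' updates and raises theirs.

Hao and Duan [1] modeled this competition. They showed that the price of anarchy is infinite, with the loss diverging as one platform's sampling cost vanishes. Their remedy is a trigger mechanism in the manner of Friedman [6]: after any deviation, all platforms play the one-shot equilibrium forever. We call this *Nash reversion*. Other repeated AoI games concern medium access [3], [4] or sensors with limited transmission budgets [5]. They analyze particular strategies in different stage games.

Economics offers harsher threats. Abreu [7], [8] introduced stick-and-carrot punishments and the method of bounding equilibria through their extreme continuation values, and we use both ideas. Miklós-Thal [9] showed that, in price competition, cost asymmetry hinders efficient collusion even under optimal punishments. Van der Schaar, Xiao and Zame [10] studied impatient users of a resource that is best used by one user at a time.

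These works leave open a basic issue in [1]. The platform that causes the infinite loss is also the one that does best under competition, so a return to competition hardly frightens it. Its rivals could hurt it by sampling much faster, but they would have to be forced to do so. *How harshly can the cheapest platform credibly be punished, and how much efficiency does that buy?* To our knowledge, this question has not been studied.

Write $\rho=c_2/c_1$. Our contributions are as follows. All concern complete information and equilibria with bounded rates.

- *A ceiling on credible punishment (Section III).* At no history can a platform's expected rate exceed its rate in the one-shot equilibrium with all costs multiplied by $(1-\delta)^2/4$. This holds even with perfect monitoring and randomization. Nash reversion is much weaker: its worst-case ratio is $\Omega(\rho^{1/3})$ at every $\delta$.
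- *The patience needed for the exact optimum (Section IV.A).* For every cost vector, we determine within a factor of 64 the value of $\delta/(1-\delta)$ needed to sustain the optimum at all bandwidths. For fixed $N$ it is of order $(c_N/c_1)\rho^{2/3}$.
- *The efficiency of the best equilibrium (Section IV.B).* For $N\ge3$ and $\delta\ge2/3$, its worst-case ratio to the optimum is $1+\Theta((1-\delta)\rho^{1/3})$. Only the two cheapest platforms enter, although the one-shot loss is unbounded even when $\rho=1$. In the limit of scarce bandwidth, we obtain upper and lower bounds whose ratio tends to one as $\delta\to1$ with $N$ fixed.

## II. System Model and Preliminary Results

As in [1], $N\ge2$ platforms send Poisson updates at rates $\lambda_i>0$ through a last-come-first-serve M/M/1 queue with preemption and bandwidth $\mu$. The unit sampling costs $0<c_1\le\dots\le c_N$ are commonly known. Platform $i$'s AoI and total cost are
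$$\Delta_i=\frac1{\lambda_i}+\frac{\sum_j\lambda_j}{\mu\lambda_i},\qquad \pi_i=\Delta_i+c_i\lambda_i .$$

Put $x_i=\lambda_i/\mu$, $a_i=c_i\mu^2$, $x_{-i}=\sum_{j\ne i}x_j$ and $Y(x)=1+\sum_jx_j$. Then $\mu\pi_i=1+u_i(x)$, and $\mu$ times the social cost is $C(x)$, where
$$u_i(x)=\frac{1+x_{-i}}{x_i}+a_ix_i,\qquad C(x)=N+\sum_iu_i(x)=\sum_i\Big(\frac{Y(x)}{x_i}+a_ix_i\Big).$$
Platform $i$'s best response, its cost at that response, and its gain from switching to it are
$$b_i(x)=\sqrt{\frac{1+x_{-i}}{a_i}},\qquad B_i(x)=2a_ib_i(x),\qquad g_i(x)=u_i(x)-B_i(x)=\frac{a_i(x_i-b_i(x))^2}{x_i}.$$
Inequalities between vectors are componentwise, and $n=N-1$.

### A. One-Shot Competition

The function $C$ is strictly convex and coercive in $(\log x_i)_i$. It therefore has a unique minimizer $x^{**}$, which satisfies
$$\frac{Y(x)}{x_i^2}=a_i+\sum_j\frac1{x_j},\quad\text{equivalently}\quad a_i\big(b_i(x)^2-x_i^2\big)=x_i\sum_{j\ne i}\frac{x_i}{x_j}.\tag{1}$$
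In particular, $x_i^{**}\le b_i(x^{**})$. The Cauchy–Schwarz inequality gives $C\ge N^2$, and the profile $x_i=1/\mu$ shows that $C(x^{**})\to N^2$ as $\mu\to0$.

The following comparison argument is familiar from power control [12].

**Lemma II.1.** Let $k>0$ and $\ell\ge0$. Suppose that $z\ge0$ and $y>0$ satisfy $a_iz_i^2\le k(\ell+z_{-i})$ and $a_iy_i^2\ge k(\ell+y_{-i})$ for all $i$. Then $z\le y$. Moreover, the system $a_iy_i^2=k(\ell+y_{-i})$ has a unique positive solution.

*Proof.* Suppose that $r=\max_i z_i/y_i>1$. At a maximizing index, $r^2a_iy_i^2\le k(\ell+ry_{-i})\le ra_iy_i^2$, a contradiction. This also proves uniqueness. For existence, apply Brouwer's theorem to $y\mapsto\big(\sqrt{k(\ell+y_{-i})/a_i}\big)_i$ on $[\varepsilon,L]^N$, with $\varepsilon$ small and $L$ large. ∎

The solution for $k=\ell=1$ is the one-shot equilibrium $x^*$. Let $\xi$ be the solution for $k=1$, $\ell=0$. Lemma II.1 gives $x^{**}\le x^*$ and $\xi\le x^*$. Define
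$$\omega_i=a_i\xi_i=\xi_{-i}/\xi_i,\qquad \omega=\omega_1 .$$
Since $\xi$ is proportional to $\mu^{-2}$, the $\omega_i$ depend only on the cost ratios. Since $a_i\xi_i^2+\xi_i=\sum_j\xi_j$, we have $\xi_1\ge\dots\ge\xi_N$. Consequently
$$\xi_{-i}\ge\xi_{-1},\quad \omega_i\ge\omega,\quad a_i\xi_{-i}=\omega_i^2,\quad \sum_i\frac1{1+\omega_i}=1,\quad \frac{\omega_i(1+\omega_i)}{\omega(1+\omega)}=\frac{c_i}{c_1}.\tag{2}$$
The number $\omega$ measures how strongly the rivals can press the cheapest platform.

**Lemma II.2.** Let $\sigma=\sum_{j\ge2}\sqrt{c_1/c_j}$.

(a) We have $\omega\le n$, and $\omega_j\ge\max\{1,1/\omega\}$ for $j\ge2$.

(b) We have $\sigma^2/2\le\omega^3/(1+\omega)\le\sigma^2$ and $\rho^{-1/3}\le\omega\le N\rho^{-1/3}$. If $N=2$, then $\omega=\rho^{-1/3}$. If $N\ge3$ and $\rho$ are fixed and $c_3/c_1\to\infty$, then $\omega\to\rho^{-1/3}$.

(c) If $\theta\ge1$ and $0\le z_i\le\theta b_i(z)$ for all $i$, then $B_i(z)\le2\omega_i(\theta+\sqrt{a_1}/\omega)$ for all $i$.

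The proof is given in Appendix A. Part (c) and $\xi\le x^*$ imply that $u_i(x^*)\to2\omega_i$ as $\mu\to0$.

### B. The Repeated Game

The game is repeated with discount factor $\delta\in(0,1)$. As in [1], each round is long enough for the AoI to equal its average. After a history $h$, platform $i$ minimizes
$$V_i(h)=(1-\delta)\,\mathbb E\Big[\sum_{t\ge0}\delta^tu_i(x^t)\,\Big|\,h\Big].$$
"Equilibrium" means subgame-perfect equilibrium.

Our lower bounds allow the platforms to observe all past rates, to randomize independently, and to use a public random signal. The current signal is part of $h$. Our mechanisms use pure strategies and monitor only the total rate, which platform $i$ reads from its own AoI through $Y(x)=\mu\Delta_ix_i$.

One degenerate possibility has to be set aside first.

**Proposition II.3.** If arbitrarily large rates may be prescribed, then for every $\delta\in(0,1)$ and every $x>0$, some equilibrium plays $x$ forever.

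*Proof.* In state $0$ play $z^0=x$, and in state $k\ge1$ play $z^k=(L_k,\dots,L_k)$. Move to state $0$ if the total rate is as prescribed, and to state $k+1$ otherwise. Choose the $L_k$ recursively so that, for all $i$,
$$\delta(1-\delta)B_i(z^{k+1})\ge(1-\delta)u_i(z^k)+\delta u_i(x).$$
The right side is the cost of conforming from state $k$. A platform that first deviates in state $k$ pays at least the left side, whatever it does afterwards. ∎

No finite crowd can supply such an endless escalation, so we exclude it.

**Definition II.4.** Let $m_i(h)$ be the expected value of $x_i$ at history $h$. An equilibrium is *bounded* if $\sup_hm_i(h)<\infty$ for all $i$. The *price of stability* (cf. [11]), written $\mathrm{PoS}$, is the infimum of $(N+\sum_i\mathbb EV_i)/C(x^{**})$ over bounded equilibria, with $V_i$ evaluated at the start of the game.

The bound may be arbitrarily large and may depend on the equilibrium. None of our estimates depends on it.

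## III. Limits of Credible Punishment

We first quantify the social cost of keeping platform 1's cost low. For $v>0$, define
$$\Phi(v)=1+\frac{\big(\max\{n-v,0\}\big)^2}{N^2v}.$$
This function is convex and nonincreasing. For $v\le n$ we have $N^2\Phi(v)=1+v+n^2+n^2/v$. It follows that $v\Phi(v)$ is increasing and that
$$\Phi(v)\ge\tfrac14(1+1/v)\quad\text{for all }v>0.\tag{3}$$

**Lemma III.1.** If a random profile $x$ satisfies $\mathbb Eu_1(x)\le v$, then $\mathbb EC(x)\ge N^2\Phi(v)$.

*Proof.* Put $r=x_{-1}/x_1\le u_1(x)$. By the Cauchy–Schwarz inequality,
$$C(x)\ge(x_1+x_{-1})\Big(\frac1{x_1}+\frac{n^2}{x_{-1}}\Big)=N^2+\frac{(n-r)^2}{r}\ge N^2\Phi(r).$$
Now apply Jensen's inequality. ∎

The lemma applies to any equilibrium: draw round $t$ with probability $(1-\delta)\delta^t$, and let $x$ be the profile played in that round.

### A. Nash Reversion

**Proposition III.2.** If Nash reversion sustains a constant cooperation profile $\tilde x$ at some $\delta\in(0,1)$, then $C(\tilde x)\ge N^2\Phi(2\omega+2\sqrt{a_1})$.

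*Proof.* Platform 1's incentive constraint gives
$$B_1(\tilde x)\le u_1(\tilde x)\le(1-\delta)B_1(\tilde x)+\delta B_1(x^*).$$
Hence $B_1(\tilde x)\le B_1(x^*)$, and so $u_1(\tilde x)\le B_1(x^*)$. Apply Lemma II.2(c) with $\theta=1$, and then Lemma III.1. ∎

By (3) and Lemma II.2(b), the worst-case ratio of Nash reversion at a given $\rho$ is at least $\rho^{1/3}/8$, whatever $\delta$ is. Its loss thus remains unbounded. Moreover, for $N=2$, $\rho>8$ and small $\mu$, it cannot sustain the optimum at any $\delta<1$. The large-$\delta$ regime of [1, Proposition III.2] is then empty.

### B. Arbitrary Bounded Equilibria

Let $\beta=\delta/(1-\delta)$. Let $\theta_\delta$ be the larger root of $\theta+1/\theta=2/(1-\delta)$, so that $1<\theta_\delta<2/(1-\delta)$. Given a bounded equilibrium, write $\overline m_i=\sup_hm_i(h)$ and $\underline m_i=\inf_hm_i(h)$.

**Proposition III.3 (Punishment Ceiling).** In every bounded equilibrium, for all $i$ and $h$,
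$$V_i(h)\le B_i(\overline m),\qquad g_i(m(h))\le\beta\big(B_i(\overline m)-B_i(\underline m)\big),\qquad \overline m_i\le\theta_\delta b_i(\overline m).\tag{4}$$
Consequently, $\overline m$ is at most the one-shot equilibrium for the costs $c_i/\theta_\delta^2$, and
$$V_1(h)\le\frac{4\omega}{1-\delta}+2\sqrt{a_1}.\tag{5}$$

*Proof.* Platform $i$'s cost is affine in its rivals' rates. Playing $b_i(m(h'))$ at every history $h'$ therefore costs at most $B_i(\overline m)$ per round in expectation. This proves the first inequality.

By independence and Jensen's inequality, the expected equilibrium cost in the round at $h$ is at least $u_i(m(h))$, which is at least $B_i(\underline m)$. Comparing equilibrium play with one deviation to $b_i(m(h))$ gives
$$(1-\delta)u_i(m(h))+\delta B_i(\underline m)\le V_i(h)\le(1-\delta)B_i(m(h))+\delta B_i(\overline m).$$
This proves the second inequality.

For the third, suppose that $m_i(h)=r\,b_i(\overline m)$ with $r>1$. Since $b_i(m(h))\le b_i(\overline m)$,
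$$a_ib_i(\overline m)\frac{(r-1)^2}{r}\le g_i(m(h))\le2\beta a_ib_i(\overline m).$$
Thus $r+1/r\le2/(1-\delta)$, that is, $r\le\theta_\delta$. The two consequences follow from Lemmas II.1 and II.2(c). ∎

The proof uses only deviations to best responses. It therefore also covers every equilibrium of the game with a hard cap $x_i\le L$, provided $a_1L^2\ge1+nL$, so that best responses are feasible.

Combining (5) with Lemma III.1 gives the following bound.

**Corollary III.3.1.** For all costs and all $\delta\in(0,1)$,
$$\liminf_{\mu\to0}\mathrm{PoS}\ge\Phi\Big(\frac{4\omega}{1-\delta}\Big).$$

## IV. Flood-and-Forgive Mechanism

The ceiling suggests a short punishment in which everyone samples very fast. We use Abreu's two-phase format [7]. The task is to choose profiles that suit all the unequal platforms at once.

**Definition IV.1.** The *flood-and-forgive mechanism* with cooperation profile $\tilde x$ and flood profile $z$ works as follows.

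- The platforms play $\tilde x$ in the first round, and after any round whose total rate was as prescribed.
- After any other round, they play $z$.

The mechanism is an equilibrium if, for all $i$,
$$(1-\delta)u_i(z)+\delta u_i(\tilde x)\le B_i(z),\tag{6}$$
$$(1+\delta)u_i(\tilde x)-B_i(\tilde x)\le\delta u_i(z).\tag{7}$$
Conditions (6) and (7) rule out a single deviation in the flood phase and the cooperation phase, respectively. Single deviations suffice for any mechanism with finitely many states. Indeed, costs are nonnegative, so replacing a deviating strategy by conformity after round $t$ adds at most $O(\delta^t)$ to its cost.

### A. Exact Optimum in the Large $\delta$ Regime

Define
$$R=\sum_{j\ge2}\sqrt{c_j/c_1},\qquad K=(R/\omega)^2 .$$
Since $R\ge n\ge\omega$, we have $K\ge1$.

**Proposition IV.2 (Large $\delta$ Regime).** Fix $N$ and the costs.

(i) If $\delta/(1-\delta)\ge4K$, then for every $\mu$, the mechanism with $\tilde x=x^{**}$ and $z=x^{**}+\frac94K\xi$ is an equilibrium.

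(ii) If $\delta/(1-\delta)<K/16$, then for all sufficiently large $\mu$, no bounded equilibrium attains the social optimum.

The proof is given in Appendix B. By Lemma II.2(b), $K=\rho^{5/3}$ for two platforms, and $K=\Theta\big((c_N/c_1)\rho^{2/3}\big)$ for fixed $N$.

### B. Approximate Optimum in the Medium $\delta$ Regime

Much less patience is needed to come close to the optimum. We raise a platform's rate above its optimal value only when its AoI would otherwise exceed what the flood can enforce.

**Proposition IV.3 (Medium $\delta$ Regime).** For $\delta>1/2$ and all $N$, costs and $\mu$, some flood-and-forgive mechanism is an equilibrium and satisfies
$$\frac{C(\tilde x)}{C(x^{**})}\le1+\frac{2(1-\delta)}{2\delta-1}\Big(1+\frac1\omega\Big).$$

The proof is given in Appendix C. Together with the ceiling, it yields our main result.

**Theorem IV.4.** Let $\delta\ge2/3$.

(i) For every $N\ge2$ and every cost vector,
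$$\frac14\Big(1+\frac{1-\delta}{4\omega}\Big)\le\sup_\mu\mathrm{PoS}\le3+\frac{6(1-\delta)}{\omega}.$$

(ii) For every $N\ge3$ and $\rho\ge1$, with the supremum taken over $\mu$ and all cost vectors with $c_2/c_1=\rho$,
$$1+\tfrac1{32}(1-\delta)\rho^{1/3}\le\sup\mathrm{PoS}\le1+12(1-\delta)\rho^{1/3}.$$

*Proof.* The upper bounds follow from Proposition IV.3, using $2\delta-1\ge1/3$ and $1+1/\omega\le2\rho^{1/3}$. The lower bound in (i) follows from Corollary III.3.1 and (3).

For the lower bound in (ii), put $\tau=(1-\delta)\rho^{1/3}$. Take $c_1=1$, $c_2=\rho$ and $c_3=\dots=c_N=\gamma$. As $\gamma\to\infty$, we have $4\omega/(1-\delta)\to4/\tau$. If $\tau\ge24$, part (i) gives the lower bound $\frac14+\frac\tau{16}\ge1+\frac\tau{32}$.

If $\tau<24$, set $\gamma=\mu^{-4}$ and let $\mu\to0$. The profile with $x_1=x_2=\sqrt\mu$ and $x_j=\mu$ for $j\ge3$ shows that
$$C(x^{**})\le(2+o(1))(N-2)/\mu .$$
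Let $x$ be the random profile associated with a bounded equilibrium. By (5), $\mathbb E[1/x_1]\le4/\tau+o(1)$. For $j\ge3$, we have $u_j(x)\ge B_j(x)\ge(2/\mu)\sqrt{1+x_1}$. Since $r\mapsto\sqrt{1+1/r}$ is convex and decreasing, Jensen's inequality gives
$$\mathrm{PoS}\ge\sqrt{1+\tau/4}-o(1)\ge1+\tau/16-o(1).\qquad∎$$

The lower bounds allow punishments tailored to the deviator, while the mechanism sees only the total rate. Identifying the deviator thus improves these worst-case quantities by at most a constant factor.

When bandwidth is scarce, the ceiling even has the right constant. To reach it, we follow the flood by Nash reversion instead of forgiveness.

**Proposition IV.5 (Scarce Bandwidth).** Fix the costs, and suppose that $\kappa=2\delta(1+\delta)/(1-\delta)>N-1$. Then
$$\Phi\Big(\frac{4\omega}{1-\delta}\Big)\le\liminf_{\mu\to0}\mathrm{PoS}\le\limsup_{\mu\to0}\mathrm{PoS}\le\Phi(\kappa\omega).$$
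The two outer bounds differ by a factor of at most $2/(\delta(1+\delta))$.

The proof is given in Appendix D. As an example, take $N=2$, $\rho=10^6$ and $\mu\to0$. The one-shot equilibrium costs about 50.5 times the optimum, and Nash reversion costs at least 13 times the optimum at every $\delta$. At $\delta=0.9$, the best bounded equilibrium costs between 1.22 and 1.32 times the optimum.

### C. Impossibility in the Small $\delta$ Regime

Some lower bound on $\delta$ is necessary in Theorem IV.4.

**Proposition IV.6 (Small $\delta$ Regime).** Let $\delta<1/5$, $N=3$, $\mu=1$ and $(c_1,c_2,c_3)=(\varepsilon,\varepsilon,1)$. Then $\mathrm{PoS}\to\infty$ as $\varepsilon\to0$, although $\rho=1$.

*Proof.* Here $\omega_1=\omega_2\to1$, $\theta_\delta<2$ and $\beta<1/4$. By (4) and Lemma II.2(c), there is an $\eta>0$ such that, for small $\varepsilon$, every history of every bounded equilibrium satisfies $g_i(m)\le1-\eta$ for $i=1,2$, where $m=m(h)$.

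Since $u_1(m)+u_2(m)\ge m_2/m_1+m_1/m_2\ge2$, we get $\max\{B_1(m),B_2(m)\}\ge\eta$. Hence $Y(m)\ge\eta^2/(4\varepsilon)$. Platform 3's expected cost in each round is therefore at least
$$u_3(m)\ge\max\{m_3,\,2\sqrt{1+m_1+m_2}\},$$
which tends to infinity uniformly in $h$. Meanwhile, $C(x^{**})\le C(1,1,1)\le15$. ∎

Repeating $x^*$ is a bounded equilibrium, so the one-shot loss is also unbounded at $\rho=1$.

## V. Conclusion

Under complete information and bounded rates, repetition regulates AoI competition only as far as the rivals can credibly flood the cheapest platform. For $N\ge3$ and $\delta\ge2/3$, the worst-case excess cost of the best equilibrium is of order $(1-\delta)(c_2/c_1)^{1/3}$, and a one-round flood achieves this order. Sustaining the exact optimum at every bandwidth requires $\delta/(1-\delta)$ of order $K$. We have not located the discount factor in $[1/5,1/2]$ at which the loss becomes bounded in terms of $c_2/c_1$. Private costs and noisy AoI measurements are also left open.

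## Appendix A: Proof of Lemma II.2

(a) We have $\omega=\xi_{-1}/\xi_1\le n$. For $j\ge2$, we have $\omega_j\ge\xi_1/\xi_j\ge\max\{1,\xi_1/\xi_{-1}\}$.

(b) By (2), $\omega/(1+\omega)=\sum_{j\ge2}1/(1+\omega_j)$. Since $\omega_j\ge1$, the $j$th term lies between $1/\sqrt2$ and $1$ times
$$\frac1{\sqrt{\omega_j(1+\omega_j)}}=\frac{\sqrt{c_1/c_j}}{\sqrt{\omega(1+\omega)}}.$$
Summing and squaring gives the bounds in terms of $\sigma$. They imply $\omega^3\le Nn^2/\rho$, so $\omega\le N\rho^{-1/3}$.

Next, (2) and (a) give
$$\rho\,\omega(1+\omega)=\omega_2(1+\omega_2)\ge(1+\omega)/\omega^2 .$$
Thus $\omega\ge\rho^{-1/3}$, with equality exactly when $\omega_2=1/\omega$. This is the case for $N=2$. If $c_3/c_1\to\infty$, then $\omega$ stays in $[\rho^{-1/3},n]$ and $\omega_j\to\infty$ for $j\ge3$. By (2), every limit point then satisfies $\omega_2=1/\omega$.

(c) Put $M=\theta^2+\theta/\sqrt{\xi_{-1}}$. Then $M(M-\theta^2)\xi_{-i}\ge\theta^2$, so
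$$a_i(M\xi_i)^2=M^2\xi_{-i}\ge\theta^2(1+M\xi_{-i}).$$
Lemma II.1 gives $z\le M\xi$. Therefore
$$B_i(z)\le2\sqrt{a_i(1+M\xi_{-i})}\le2M\omega_i/\theta=2\omega_i(\theta+\sqrt{a_1}/\omega).\qquad∎$$

## Appendix B: Proof of Proposition IV.2

Write $x=x^{**}$ and fix $i$. Put $b=b_i(x)$, $e=g_i(x)/(2a_i)$ and $r_i=\sum_{j\ne i}x_i/x_j$. Then $b+e=(b^2+x_i^2)/(2x_i)$, so (1) gives
$$(b+e)^2-b^2=\Big(\frac{b^2-x_i^2}{2x_i}\Big)^2=\Big(\frac{r_i}{2a_i}\Big)^2.\tag{8}$$

### A. Sufficiency

By (1), $x_i/x_j=\sqrt{(a_j+E)/(a_i+E)}$, where $E=\sum_l1/x_l$. This ratio is at most $1$ for $j<i$, and at most $\sqrt{c_j/c_1}$ for $j>i$. Hence $r_i\le R$, and $r_i/a_i=r_i\xi_i/\omega_i\le\sqrt K\,\xi_i$.

Put $\zeta=9K/4$, $b'=b_i(z)$ and $D=B_i(z)-B_i(x)=2a_i(b'-b)$. Since $z=x+\zeta\xi$, we have $b'^2=b^2+\zeta\xi_i^2$. By (8),
$$(b+3e)^2-b^2\le9\big((b+e)^2-b^2\big)\le\zeta\xi_i^2 .$$
Thus $b+3e\le b'$, which means $g_i(x)\le D/3$.

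We next show that $g_i(z)\le\zeta D$.

- If $z_i\ge b'$, then $z_i-b'\le\zeta\xi_i$ because $x_i\le b'$. Hence $g_i(z)\le a_i\zeta^2\xi_i^2/b'$, while $D=2a_i\zeta\xi_i^2/(b+b')\ge a_i\zeta\xi_i^2/b'$.
- If $z_i<b'$, then $b'\le b+\sqrt\zeta\,\xi_i\le b+\zeta\xi_i$ gives $0<b'-z_i\le b-x_i$. Since $z_i\ge x_i$, we get $g_i(z)\le g_i(x)\le\zeta D$.

Condition (6) is equivalent to $(1-\delta)g_i(z)+\delta g_i(x)\le\delta D$. It holds because $(1-\delta)\zeta\le\frac9{16}\delta\le\frac23\delta$. Condition (7) follows from $(1+\delta)g_i(x)\le\delta D$, which holds because $\delta\ge4/5$. ∎

### B. Necessity

Fix $\delta$, and suppose that bounded equilibria attain the optimum along a sequence $\mu\to\infty$. We show that $K\le16\beta$.

Since the minimizer of $C$ is unique, these equilibria play $x$ almost surely in every round. Thus some initial history has $m(h)=x$ and $V_1(h)=u_1(x)$. In particular, $\underline m\le x$.

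By (4), the largest coordinate $s$ of $\overline m$ satisfies $a_1s^2\le\theta_\delta^2(1+ns)$. Hence $\overline m\to0$. Put $d=\overline m-\underline m$. Then $B_i(\overline m)-B_i(\underline m)\le\sqrt{a_i}\,d_{-i}$, so (4) gives, for every $m=m(h)$,
$$\frac{a_i(m_i-b_i(m))^2}{m_i}\le\beta\sqrt{a_i}\,d_{-i}.\tag{9}$$
Dividing by $a_ib_i(m)\ge\sqrt{a_i}$ shows that $m_i/b_i(m)\to1$. Hence $\sqrt{a_i}\,m_i\to1$, uniformly in $h$. In particular, $r_1\to R$. Substituting back into (9) gives
$$|m_i-b_i(m)|\le(\sqrt\beta+o(1))\sqrt{d_{-i}/a_i}.$$

As $h$ varies, $b_i(m(h))$ varies by at most $d_{-i}/(2\sqrt{a_i})$, which is $o(1)\sqrt{d_{-i}/a_i}$. It follows that $a_id_i^2\le kd_{-i}$ for all $i$, with $k=4\beta+o(1)$. Lemma II.1 with $\ell=0$ yields $d\le k\xi$.

Finally, take $i=1$ in (8). The inequality $u_1(x)=V_1(h)\le B_1(\overline m)$ says that $b+e\le b_1(\overline m)$. Therefore
$$\Big(\frac{r_1}{2a_1}\Big)^2\le b_1(\overline m)^2-b^2\le\frac{d_{-1}}{a_1}\le\frac{k\omega^2}{a_1^2}.$$
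In the limit, $R^2\le16\beta\omega^2$. ∎

## Appendix C: Proof of Proposition IV.3

Put $T=1/(1-\delta)>2$ and $t=T/2$. The claimed bound is
$$\Gamma=1+\frac{1+1/\omega}{t-1}.$$

We start with a cost estimate. Suppose that $x\ge x^{**}$ and $x_i\le b_i(x)$ for all $i$. Platform $i$'s cost decreases in its own rate up to $b_i(x)$, so $1+u_i(x)\le Y(x)/x_i^{**}+a_ix_i^{**}$. Summing over $i$ gives
$$\frac{C(x)}{C(x^{**})}\le\frac{Y(x)}{Y(x^{**})}.\tag{10}$$

Let $M>1$ solve $M(M-1)\xi_{-1}=1$. Then $M^2\xi_{-i}\ge1+M\xi_{-i}$, so Lemma II.1 gives
$$x^*\le M\xi,\qquad a_ib_i(x^*)\le M\omega_i.\tag{11}$$

If $M>t$, take $\tilde x=z=x^*$, which satisfies (6) and (7). By (11),
$$Y(x^*)\le1+M\xi_{-1}(1+1/\omega)=1+\frac{1+1/\omega}{M-1}\le\Gamma,$$
and (10) completes this case. From now on, assume $M\le t$.

### A. The Cooperation Profile

Put $q_i=1/(1+t\omega_i)$ and $Q=\sum_iq_i$. We have
$$q_i=\frac1{1+\omega_i}\cdot\frac1{1+(t-1)\,\omega_i/(1+\omega_i)} .$$
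By (2), $Q\le\big(1+(t-1)\omega/(1+\omega)\big)^{-1}<1$. Hence $1/(1-Q)\le\Gamma$.

The map $F(y)=1+\sum_i\max\{x_i^{**},q_iy\}$ is a nondecreasing contraction. Let $\tilde Y$ be its fixed point, and define
$$\tilde x_i=\max\{x_i^{**},\,q_i\tilde Y\}.$$
Then $Y(\tilde x)=\tilde Y\le Y(x^{**})+Q\tilde Y$, so $\tilde Y\le\Gamma\,Y(x^{**})$.

By (11), $(1+x^*_{-i})/x_i^*=a_ib_i(x^*)\le t\omega_i$, that is, $x_i^*\ge q_iY(x^*)$. Also $x^*\ge x^{**}$. Thus $F(Y(x^*))\le Y(x^*)$, which implies $\tilde Y\le Y(x^*)$ and $\tilde x\le x^*$. In particular, $a_ib_i(\tilde x)\le t\omega_i$.

We claim that $\tilde x_i\le b_i(\tilde x)$.

- If $\tilde x_i=x_i^{**}$, then $\tilde x_i\le b_i(x^{**})\le b_i(\tilde x)$.
- If $\tilde x_i=q_i\tilde Y$, then $\tilde x_i=(1+\tilde x_{-i})/(t\omega_i)=a_ib_i(\tilde x)^2/(t\omega_i)\le b_i(\tilde x)$.

Hence (10) applies and gives $C(\tilde x)\le\Gamma\,C(x^{**})$.

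### B. The Incentive Constraints

Put $A=(1+\tilde x_{-i})/\tilde x_i$ and $S=a_i\tilde x_i$. The preceding subsection gives $S\le A\le t\omega_i$. Since $u_i(\tilde x)=A+S$ and $B_i(\tilde x)=2\sqrt{AS}\ge2S$,
$$u_i(\tilde x)\le T\omega_i,\qquad(1+\delta)u_i(\tilde x)-B_i(\tilde x)\le(1+\delta)A\le T\omega_i .$$

Choose the flood $z=T^2\xi$. Then
$$u_i(z)=\omega_i\Big(T^2+1+\frac1{T^2\xi_{-i}}\Big),\qquad B_i(z)\ge2T\omega_i .$$
Since $1/\xi_{-i}\le M(M-1)\le T^2/4$, the left side of (6) is at most
$$\Big(T+\frac5{4T}+T-1\Big)\omega_i\le2T\omega_i .$$
The right side of (7) is at least $\delta T^2\omega_i\ge T\omega_i$. Both conditions hold. ∎

## Appendix D: Proof of Proposition IV.5

The lower bound is Corollary III.3.1. The comparison of the two bounds follows because $v\Phi(v)$ is increasing.

For the upper bound, consider a mechanism with three states.

- Play starts at $\tilde x$ and stays there while the total rate is as prescribed.
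- A deviation from $\tilde x$ or from the flood $z=\theta^2\xi$ leads to $z$.
- A correctly played flood leads to $x^*$ forever.

Put $P_i=(1-\delta)u_i(z)+\delta u_i(x^*)$. This mechanism is an equilibrium if $P_i\le B_i(z)$ and $u_i(\tilde x)\le\delta P_i$ for all $i$.

As $\mu\to0$, we have $B_i(z)\to2\theta\omega_i$ and $P_i\to p(\theta)\omega_i$, where $p(\theta)=(1-\delta)\theta^2+1+\delta$. Note that
$$p(\theta)-2\theta=(\theta-1)\big((1-\delta)\theta-(1+\delta)\big).$$
This is negative for $1<\theta<(1+\delta)/(1-\delta)$, and $\delta p(\theta)\to\kappa$ at the upper endpoint. Fix $k\in(n,\kappa)$, and choose $\theta$ in this interval with $\delta p(\theta)>k$. For small $\mu$, we then have $P_i<B_i(z)$, and $\delta P_i$ has a limit strictly greater than $k\omega_i$.

Put $v=\min\{n,k\omega\}$, $\tilde x_1=n/(v\mu)$ and $\tilde x_j=1/\mu$ for $j\ge2$. Then $u_1(\tilde x)\to v\le k\omega$. For $j\ge2$, Lemma II.2(a) gives $n/v=\max\{1,n/(k\omega)\}\le\omega_j$ and $\omega_j\ge1$, so
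$$u_j(\tilde x)\to\frac nv+n-1\le n\omega_j\le k\omega_j .$$
The mechanism is therefore an equilibrium for small $\mu$. Its social cost tends to $1+v+n^2+n^2/v=N^2\Phi(k\omega)$. Letting $k\uparrow\kappa$ completes the proof. ∎
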